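# Efficient estimation in a shape invariant mixture model without smoothness conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of two distributions that differ only in location and scale. The common shape is unknown, and the mixing proportions are known and not all equal. The data come in independent families of bounded size, with arbitrary dependence inside a family. We construct one estimator of the location and scale parameters that is root-$n$ consistent and asymptotically normal, possibly with singular covariance, for every shape other than a point mass. If the sign of the scale parameter is unknown, the shape must also be asymmetric. For every such shape without atoms, the estimator attains the exact local asymptotic minimax risk over total variation neighbourhoods. No smoothness, moments, finite Fisher information or observations of known origin are required. Tests with asymptotically valid level follow.

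*MSC 2020 subject classification:* Primary 62G05, 62G20; secondary 62G10, 62P10.

*Keywords:* asymptotic normality, clustered data, information bound, mixture model, semiparametric model, shape invariance.

## 1 Introduction

The problem comes from the mapping of quantitative trait loci. The genotype of an animal at the locus of interest is hidden, but neighbouring markers give its conditional probability. Each trait value is therefore drawn from a mixture whose proportions are known and vary between animals.

San Cristobal-Gaudy and Gijbels, abbreviated SG below, proposed to leave the two component densities unspecified, except that one is an affine image of the other. Their main result (SG, Theorem 2) is the asymptotic normality of a minimum distance estimator of the affine map, built from kernel density estimates. It requires independent observations, a density with three derivatives, several integrability conditions, and a positive fraction of animals known to carry each genotype. All other animals are discarded, and efficiency is not addressed. SG leave open how to use the uncertain observations and how to allow for dependence between sibs.

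If all genotypes are known and the animals are independent, this is the two-sample problem of Stein (1956). Efficient estimators under finite Fisher information, sometimes with further conditions, were given by Weiss and Wolfowitz (1970), Beran (1974) and Park (1990). More recent proposals include Potgieter and Lombard (2012) and Saha, Das and Laha (2023). For the centre of a symmetric law, Stone (1975) dispensed with regularity conditions altogether.

For uncertain genotypes, the closest work is that of Zou, Yandell and Fine (2003), who estimate a shift by rank methods. Other authors change the model. Zou, Fine and Yandell (2002) link the components by an exponential tilt, and Liu, Li, Liu and Pu (2020) take the shape as known. Fine, Zou and Yandell (2004) and Ma and Wang (2012) estimate unrestricted components, the latter efficiently. Maiboroda, Sugakova and Doronin (2013) study estimating equations for a parametric component. We know of no efficient estimator for the model of SG with uncertain genotypes, even for independent observations and a smooth shape.

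We address both questions of SG, for families of bounded size, and we determine the best attainable accuracy. Our estimator is asymptotically normal under two identifiability conditions only (Theorem 2). If in addition the shape has no atoms, it is locally asymptotically minimax (Theorem 3). The bound cannot always be obtained by projecting a score, because it can be nonsingular when the score for the affine map is not square integrable. For independent observations, an integral test decides when the bound is singular (Theorem 4).

Several tools are borrowed. The unmixing weights are standard for mixtures with varying concentrations (Maiboroda and Sugakova, 2012). Reaching a bound through infinitely many moment conditions goes back to Chamberlain (1987), and we regularize as in Carrasco and Florens (2000). The description of information by test functions follows Huber (1964). Efficiency under constraints on marginals was studied by Bickel, Ritov and Wellner (1991) and Peng and Schick (2005). The main new work is to show that the covariance reached by the moment conditions is a lower bound for every continuous shape and every dependence structure.

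Section 2 defines the model and the estimators. Consistency, asymptotic normality and efficiency are proved in Sections 3, 4 and 5. Section 6 deals with tests, and Section 7 with what remains open.

## 2 The model and the estimators

Let $Y_1,\dots,Y_n$ be independent copies of a family $Y=(X,A)$ with law $P$. The family has a random size $N\le m$, where $m$ is fixed. Its traits are $X=(X_1,\dots,X_N)\in\mathbb R^N$ and its proportions are $A=(A_1,\dots,A_N)\in[0,1]^N$. The entries of $Y_i$ are written $X_{ij}$ and $A_{ij}$. With $T_\theta z=\theta_1+\theta_2z$, the model is
$$
\mathcal L(X_j\mid A)=\Pi_{A_j},\qquad \Pi_a=(1-a)G_1+aG_2,\qquad G_1=G,\quad G_2=G\circ T_\theta^{-1}. \tag{2.1}
$$
The law $G$, the law of $A$ and the dependence within a family are unknown. The parameter space $\Theta$ is $\mathbb R\times(0,\infty)$, or $\mathbb R\times(-\infty,0)$, or their union. SG consider $m=1$, with a finitely supported law of $A$ that charges $0$ and $1$.

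We give member $j$ the label $C_j=(j,A)$. Labels lie in a finite disjoint union $\mathcal C$ of closed cubes. For a label $c$, the letter $a=a(c)$ always denotes the proportion of that member. Let
$$
q(\cdot)=E\sum_{j\le N}1\{C_j\in\cdot\},
$$
a measure of mass at most $m$. Our assumptions are as follows.

- **(A1)** The function $a(c)$ is not $q$-almost everywhere constant.
- **(A2)** $G$ is not a point mass. If $\Theta$ contains both signs of $\theta_2$, then $G$ is not symmetric about any point.

Neither can be omitted without losing identifiability. For instance, if $a$ is constant, the same data are explained by $\theta=(0,1)$ and the shape $\Pi_a$. Let $\mathcal P$ be the set of laws satisfying (2.1), (A1) and (A2).

Put $\pi(a)=(1-a,a)^T$ and $\Gamma=\int\pi\pi^T\,dq$. By (A1), $\Gamma$ is invertible. The weights $b(a)=\Gamma^{-1}\pi(a)$ satisfy
$$
\int b_k\pi_l\,dq=\delta_{kl},\qquad G_k(\cdot)=E\sum_j b_k(A_j)1\{X_j\in\cdot\}. \tag{2.2}
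$$
So $P$ determines $G_1$ and $G_2$. It also determines $\theta$, since the only affine maps that can preserve a nondegenerate law are the identity and a reflection.

**Test functions.** For a function $f$ on $\mathbb R$ with values in $\mathbb R$ or in $\mathbb H=\ell^2$, let
$$
\|f\|_*=\max_{k\le2}\sup_x(1+|x|)^3\|f^{(k)}(x)\|.
$$
Fix a countable set $\Phi\subset C_c^\infty(\mathbb R)$ whose span is $\|\cdot\|_*$-dense in $C_c^\infty(\mathbb R)$. The rational translates and dilates of one bump function will do. Fix also a countable set $\mathcal E$ with dense span in $C(\mathcal C)$, such as the monomials on each cube. Enumerate $\Phi\times\mathcal E$ as $(\varphi_k,\eta_k)_{k\ge1}$, and choose $\gamma_k>0$ with
$$
\gamma_k\|\varphi_k\|_*\|\eta_k\|_\infty\le2^{-k}. \tag{2.3}
$$
Let $F(x,c)=(\gamma_k\varphi_k(x)\eta_k(c))_{k\ge1}\in\mathbb H$. For $\vartheta\in\Theta$ define
$$
K_l(x)=\int\pi_l(a)F(x,c)\,q(dc),\qquad R_\vartheta=K_1+K_2\circ T_\vartheta,\qquad
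\psi_\vartheta(x,c)=F(x,c)-b_1(a)R_\vartheta(x).
$$
At the true parameter, set
$$
\mu(c)=\int\{(1-a)\psi_\theta(z,c)+a\psi_\theta(T_\theta z,c)\}\,G(dz),\qquad
\xi(Y)=\sum_j\{\psi_\theta(X_j,C_j)-\mu(C_j)\},
$$
$$
\Omega=E\,\xi\otimes\xi,\qquad Dt=\int K_2'(T_\theta z)(t_1+t_2z)\,G(dz),\quad t\in\mathbb R^2 .
$$
The vector $\xi$ is bounded, and $E(\xi\mid A)=0$.

**The estimators.** Replacing $q$ by $\hat q=n^{-1}\sum_{i,j}\delta_{C_{ij}}$ gives $\hat\Gamma,\hat b,\hat K_l,\hat R_\vartheta$ and $\hat\psi_\vartheta$. Let
$$
\hat G=\frac1n\sum_{i,j}\hat b_1(A_{ij})\delta_{X_{ij}},\qquad
\hat S(\vartheta)=\frac1n\sum_{i,j}\hat\psi_\vartheta(X_{ij},C_{ij}).
$$
The signed measure $\hat G$ has total mass one. The preliminary estimator $\tilde\theta$ is the first point of a fixed dense sequence in $\Theta$ at which $\|\hat S\|\le\inf_\Theta\|\hat S\|+1/n$.

Define $\hat\mu$, $\hat\xi_i$ and $\hat D$ as $\mu$, $\xi(Y_i)$ and $D$, with $(\hat q,\hat G,\tilde\theta)$ in place of $(q,G,\theta)$. Let $\hat\Omega=n^{-1}\sum_i\hat\xi_i\otimes\hat\xi_i$. Choose constants
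$$
\lambda_n\to0,\qquad n\lambda_n^7\to\infty, \tag{2.4}
$$
for example $\lambda_n=n^{-1/8}$. The final estimator is
$$
\hat\theta=\tilde\theta+\hat B\hat S(\tilde\theta),\qquad
\hat B=\hat V\hat D^*(\hat\Omega+\lambda_n)^{-1},\qquad
\hat V=\{\hat D^*(\hat\Omega+\lambda_n)^{-1}\hat D\}^{-1}. \tag{2.5}
$$
When an inverse fails to exist, the estimators are given arbitrary values. The proofs show that this has probability tending to zero.

## 3 Consistency of the preliminary estimate

We write $P_n\to P$ for weak convergence with all the laws in $\mathcal P$. Along such a sequence, the $n$ families are drawn from $P_n$ and population quantities refer to $P_n$. They carry a subscript $n$ only when they must be distinguished from their limits.

**THEOREM 1.** *If $P_n\to P$, then $\tilde\theta-\theta(P_n)=O_P(n^{-1/2})$.*

**Proof of Theorem 1.** Let $S(\vartheta)=\int(K_2\circ T_\theta-K_2\circ T_\vartheta)\,dG$. We use two lemmas.

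**LEMMA 1.** *Let $P\in\mathcal P$.*

*(a) If $\vartheta_n\in\Theta$, and the laws $G^{(n)}$ and $G^{(n)}\circ T_{\vartheta_n}^{-1}$ converge weakly to $G_1$ and $G_2$, then $\vartheta_n\to\theta$.*

*(b) If $P_n\to P$, then $q_n\to q$ and $G_n\to G$ weakly, $\theta_n\to\theta$, and $D_n\to D$ and $\Omega_n\to\Omega$ in norm.*

*(c) $D$ is injective.*

**LEMMA 2.** *If $P_n\to P$, then*
$$
\hat S(\theta)=\frac1n\sum_i\xi(Y_i)+O_P(n^{-1}),\qquad \sup_{\vartheta\in\Theta}\|\hat S(\vartheta)-S(\vartheta)\|=O_P(n^{-1/2}).
$$

Lemma 2 gives $\|S_n(\tilde\theta)\|=O_P(n^{-1/2})$. It therefore suffices to find $c_0>0$ such that, for all large $n$ and all $\vartheta\in\Theta$,
$$
\|S_n(\vartheta)\|\ge c_0\min(1,|\vartheta-\theta_n|).
$$
If there is none, then $\|S_n(\vartheta_n)\|=o(\min(1,|\vartheta_n-\theta_n|))$ along a subsequence, for some $\vartheta_n\ne\theta_n$.

Choose $\eta\in\mathcal E$ with $\int a\eta\,dq\neq0$. The coordinates of $S_n(\vartheta_n)$ belonging to $\eta$ show that $\int\varphi\circ T_{\vartheta_n}\,dG_n\to\int\varphi\,dG_2$ for all $\varphi\in\Phi$. Thus $G_n\circ T_{\vartheta_n}^{-1}\to G_2$ vaguely, and hence weakly. By Lemma 1(a), $\vartheta_n\to\theta$. But then
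$$
S_n(\vartheta_n)=-D_n(\vartheta_n-\theta_n)+O(|\vartheta_n-\theta_n|^2),
$$
which contradicts Lemma 1(b) and (c). □

The Taylor expansion just used, and those below, rest on the following fact. For $\vartheta$ in a compact subset of $\Theta$, we have $\|f\circ T_\vartheta\|_*\le C\|f\|_*$, and the first two derivatives of $\vartheta\mapsto f(T_\vartheta z)$ are bounded by $C\|f\|_*$ uniformly in $z$.

**Proof of Lemma 1.** (a) Pass to a subsequence on which $\vartheta_{n,2}$ has constant sign. Apply the convergence of types theorem (Billingsley, 1995, Theorem 14.2) to the laws $G^{(n)}$ or to their reflections. It shows that the limit points $\vartheta$ exist in $\Theta$ and satisfy $G\circ T_\vartheta^{-1}=G_2$. By (A2), $\vartheta=\theta$.

(b) Clearly $q_n\to q$ and $b_n\to b$. By (2.2), both components converge weakly, and (a) gives $\theta_n\to\theta$. By (2.3) and dominated convergence, $\|K_{l,n}-K_l\|_*\to0$.

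The integrand defining $D_n$ therefore converges uniformly to a bounded continuous function, so $D_n\to D$. The same holds for $\psi_{\theta_n,n}$. Since $\mathcal C$ is compact, $\mu_n\to\mu$ uniformly. Hence $\xi_n$ converges uniformly to the bounded continuous function $\xi$, and $\Omega_n\to\Omega$.

(c) If $Dt=0$, the coordinates belonging to the function $\eta$ above give
$$
\int\varphi'(T_\theta z)(t_1+t_2z)\,G(dz)=0
$$
for all $\varphi\in\Phi$, and so for all $\varphi\in C_c^\infty$. Thus $(t_1+t_2z)G(dz)$ is a multiple of Lebesgue measure. The multiple is zero, because $G$ is finite and $1/|t_1+t_2z|$ is not integrable at infinity. Since $G$ is not a point mass, $t=0$. □

**Proof of Lemma 2.** The variance of $\int\pi_l\eta_k\,d\hat q$ is at most $m^2\|\eta_k\|_\infty^2/n$. With (2.3), this yields
$$
\|\hat K_l-K_l\|_*=O_P(n^{-1/2}),\qquad \sup_a|\hat b(a)-b(a)|=O_P(n^{-1/2}). \tag{3.1}
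$$
In particular, $\hat G$ has total variation $O_P(1)$.

For fixed $j$ and $l$, the functions $\pi_l(A_j)1\{j\le N,\,X_j\le x\}$, $x\in\mathbb R$, form a bounded VC class. The expected supremum of their empirical process is bounded uniformly in $P$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). By (2.2) and (3.1), the distribution functions of $\hat G$ and $G$ differ uniformly by some $\Delta_n=O_P(n^{-1/2})$. Integration by parts gives
$$
\Big\|\int f\,d(\hat G-G)\Big\|\le\Delta_n\int\|f'(z)\|\,dz. \tag{3.2}
$$

Now condition on all the proportions. Since $\int\hat b_1\pi_l\,d\hat q=\delta_{1l}$, the conditional mean of $\hat S(\vartheta)$ is $\int(\hat R_\theta-\hat R_\vartheta)\,dG$, which vanishes at $\vartheta=\theta$. Consequently $\hat S(\theta)-n^{-1}\sum_i\xi(Y_i)$ is the average of the conditionally centred versions of
$$
\sum_j(\hat\psi_\theta-\psi_\theta)(X_{ij},C_{ij}),\qquad i=1,\dots,n.
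$$
These are conditionally independent. The conditional second moment of the average is thus at most $m^2n^{-1}\sup\|\hat\psi_\theta-\psi_\theta\|^2=O_P(n^{-2})$. This proves the first assertion, and shows that $\hat S(\theta)=O_P(n^{-1/2})$.

For the second, write
$$
\hat S(\vartheta)=\hat S(\theta)+\int(\hat K_2\circ T_\theta-\hat K_2\circ T_\vartheta)\,d\hat G .
$$
Replace $\hat K_2$ by $K_2$ using (3.1), and then $\hat G$ by $G$ using (3.2). The errors are uniform in $\vartheta$, because $\int\|(K_2\circ T_\vartheta)'\|=\int\|K_2'\|$. □

## 4 Asymptotic normality of the parametric estimate

For $\lambda>0$ let
$$
J_\lambda=D^*(\Omega+\lambda)^{-1}D,\qquad V_\lambda=J_\lambda^{-1},\qquad B_\lambda=V_\lambda D^*(\Omega+\lambda)^{-1}.
$$
The $2\times2$ matrices $V_\lambda$ decrease as $\lambda\downarrow0$. Call their limit $V=V(P)$. Section 5 identifies it for continuous $G$.

**THEOREM 2.** *Let $P\in\mathcal P$ and assume (2.4).*

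*(i) There is a centred $\xi^*\in L^2(P)^2$ with covariance $V$ such that, under $P$,*
$$
n^{1/2}(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^n\xi^*(Y_i)+o_P(1)\ \xrightarrow{D}\ N(0,V),\qquad \hat V\xrightarrow{P}V .
$$

*(ii) If $P_n\to P$, then $n^{1/2}(\hat\theta-\theta(P_n))$ is tight under $P_n$. Every limit law has the form $N(0,W)$ with $W\le V(P)$.*

In particular $\hat\theta$ is regular. Along the local alternatives of a submodel that is differentiable in quadratic mean, part (i) and Le Cam's third lemma give the limiting covariance $V$, and part (ii) shows that the limit is centred.

**Proof of Theorem 2.** Work along $P_n\to P$ and write $\lambda=\lambda_n$.

In $\hat D$ and $\hat\mu$, replace successively $\tilde\theta$ by $\theta$, $\hat q$ by $q$, and $\hat G$ by $G$. By Theorem 1, (3.1) and (3.2), each step costs $O_P(n^{-1/2})$, uniformly in $c$. The integrals in (3.2) are bounded because of the weight $(1+|x|)^3$. In the same way, $\sup\|\hat\psi_{\tilde\theta}-\psi_\theta\|=O_P(n^{-1/2})$. Hence $\max_i\|\hat\xi_i-\xi(Y_i)\|=O_P(n^{-1/2})$. The average of the bounded operators $\xi(Y_i)\otimes\xi(Y_i)$ has Hilbert–Schmidt variance $O(1/n)$, so
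$$
\|\hat D-D\|+\|\hat\Omega-\Omega\|=O_P(n^{-1/2}).
$$

By Lemma 1, the matrix $J_\lambda\ge D^*D/(\|\Omega\|+\lambda)$ is bounded away from singularity. The same is true of its estimate, with probability tending to one. The resolvent identity gives
$$
\|(\hat\Omega+\lambda)^{-1}-(\Omega+\lambda)^{-1}\|\le\lambda^{-2}\|\hat\Omega-\Omega\|.
$$
It follows that
$$
\hat V-V_\lambda=O_P(\lambda^{-2}n^{-1/2}),\qquad \hat B-B_\lambda=O_P(\lambda^{-3}n^{-1/2}),\qquad \|B_\lambda\|=O(\lambda^{-1}). \tag{4.1}
$$

The derivative of $\hat S$ at $\tilde\theta$ is $-\hat D$. Therefore
$$
\hat S(\tilde\theta)=\hat S(\theta)-\hat D(\tilde\theta-\theta)+O_P(n^{-1}).
$$
Since $\hat B\hat D$ is the identity, Lemma 2, (4.1) and (2.4) yield
$$
n^{1/2}(\hat\theta-\theta)=n^{-1/2}\sum_iB_{\lambda_n}\xi(Y_i)+o_P(\lambda_n^{1/2}). \tag{4.2}
$$

The summands in (4.2) are centred and bounded by $O(\lambda_n^{-1})=o(n^{1/2})$. For any fixed $\lambda'>0$ and large $n$, their covariance satisfies
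$$
B_{\lambda_n}\Omega B_{\lambda_n}^*\le V_{\lambda_n}(P_n)\le V_{\lambda'}(P_n)\longrightarrow V_{\lambda'}(P).
$$
Apply Lindeberg's theorem along subsequences on which the covariance converges, and let $\lambda'\downarrow0$. This proves (ii).

For (i), fix $P$ and let $\lambda<\lambda'$. We have $(\Omega+\lambda)B_\lambda^*=DV_\lambda$ and $(B_{\lambda'}-B_\lambda)D=0$. Hence
$$
V_{\lambda'}\ge B_{\lambda'}(\Omega+\lambda)B_{\lambda'}^*
=V_\lambda+(B_{\lambda'}-B_\lambda)(\Omega+\lambda)(B_{\lambda'}-B_\lambda)^*. \tag{4.3}
$$
The covariance of $(B_{\lambda'}-B_\lambda)\xi$ is thus at most $V_{\lambda'}-V_\lambda$. So $B_\lambda\xi$ converges in $L^2(P)$ to some $\xi^*$ as $\lambda\downarrow0$.

Letting $\lambda\downarrow0$ in (4.3) gives $V\le B_{\lambda'}\Omega B_{\lambda'}^*\le V_{\lambda'}$. Therefore $\xi^*$ has covariance $V$, and (i) follows from (4.1) and (4.2). □

## 5 Efficiency of the parametric estimate

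Throughout this section we add one assumption.

- **(A3)** $G$ has no atoms.

Write $T=T_\theta$ and $Uf(x)=|\theta_2|^{-1}f(T^{-1}x)$. If $G$ has a density $g$, then $\Pi_a$ has density $p_a=(1-a)g+aUg$. We use the conventions $0/0=0$ and $y/0=\infty$ for $y>0$.

For $t\in\mathbb R^2$ let $v_t(z)=(t_1+t_2z)/\theta_2$. Call $t\ne0$ *admissible* if $G$ has a density $g$ and $v_tg$ has an absolutely continuous version with integrable derivative $r_t$. Moving $\theta$ in direction $t$ and $g$ in direction $u$ changes $p_a$, formally, at the rate
$$
\dot p_a=(1-a)u+aU(u-r_t). \tag{5.1}
$$

For $s\in L^2(P)$, let $\bar s(x,c)=E(s\mid X_j=x,A)$, where $c=(j,A)$. By Jensen's inequality,
$$
\iint\bar s^2\,d\Pi_a\,dq\le mEs^2 .
$$
For admissible $t$, define the information
$$
I(t)=\inf\Big\{Es^2:\ \bar s\,p_a=\dot p_a\ \ dx\,dq\text{-a.e., for some }u\in L^1(\mathbb R)\text{ with }\int u=0\Big\}, \tag{5.2}
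$$
with $\inf\emptyset=\infty$. Put $I(0)=0$, and $I(t)=\infty$ for all other $t$. We do not require $u/g\in L^2(G)$, nor even that $u$ vanish where $g$ does.

Let $\mathcal B(P,\delta)$ be the ball of radius $\delta$ around $P$ in $\mathcal P$, in either the total variation or the Prokhorov metric. A loss is *bowl-shaped* if it is nonnegative and its sublevel sets are convex and symmetric about zero.

**THEOREM 3.** *Let $P\in\mathcal P$ satisfy (A3), and assume (2.4). Then*
$$
e^TVe=\sup_{t\in\mathbb R^2}\{2e^Tt-I(t)\},\qquad e\in\mathbb R^2. \tag{5.3}
$$
*Moreover, for every bounded, continuous, bowl-shaped loss $\ell$,*
$$
\begin{aligned}
&\lim_{\delta\downarrow0}\liminf_{n\to\infty}\ \inf_{\check\theta}\sup_{P'\in\mathcal B(P,\delta)}E_{P'}\,\ell\big(n^{1/2}(\check\theta-\theta(P'))\big)\\
&\qquad=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{P'\in\mathcal B(P,\delta)}E_{P'}\,\ell\big(n^{1/2}(\hat\theta-\theta(P'))\big)
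=\int\ell\,dN(0,V),
\end{aligned}
$$
*where the infimum is over all estimators.*

**Proof of Theorem 3.** The first lemma connects $I$ with the matrices of Section 4.

**LEMMA 3.** *For every $t$, $I(t)=\lim_{\lambda\downarrow0}t^TJ_\lambda t$. The set $L=\{I<\infty\}$ is a linear space. On $L$, the infimum in (5.2) is attained at an element $s_t$ that is linear in $t$.*

We deduce (5.3). Since $e^TV_\lambda e=\sup_t\{2e^Tt-t^TJ_\lambda t\}$, the left side of (5.3) is at least the right side. The maximizers $V_\lambda e$ converge to $t^0=Ve$. For $\lambda<\lambda'$,
$$
e^TV_\lambda e\le2e^TV_\lambda e-(V_\lambda e)^TJ_{\lambda'}(V_\lambda e).
$$
Let $\lambda\downarrow0$ and then $\lambda'\downarrow0$. This gives $e^TVe\le2e^Tt^0-I(t^0)$, and (5.3) follows.

Next, choose $\delta_k\downarrow0$, $n_k\uparrow\infty$ and $P_{n_k}\in\mathcal B(P,\delta_k)$ along which the risk of $\hat\theta$ converges to the second double limit. These laws converge weakly to $P$. Theorem 2(ii) and Anderson's lemma bound that limit by $\int\ell\,dN(0,V)$.

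It remains to prove the lower bound, and total variation balls suffice because they are the smaller ones. Let $d=\dim L$. If $d=0$, then $V=0$ and there is nothing to prove. Otherwise $G$ has a density $g$, and $I$ is a positive definite quadratic form on $L$.

Take an $I$-orthonormal basis $t^1,\dots,t^d$ of $L$, and let $H$ be the matrix with these columns. By (5.3), $V=HH^T$. The vector $s=(s_{t^1},\dots,s_{t^d})^T$ satisfies $Ess^T=\mathrm{Id}$.

There need not be a smooth submodel through $P$ with score $s$. We construct one through a nearby law, in three steps. The first excludes cancellation between the two terms of (5.1), the second smooths the marginals, and the third restores the dependence.

**LEMMA 4.** *Let $\gamma$ be the smallest eigenvalue of $\Gamma$. For all $y_1,y_2\ge0$ and $u_1,u_2\in\mathbb R$,*
$$
\int\frac{(1-a)^2u_1^2+a^2u_2^2}{(1-a)y_1+ay_2}\,dq\le\Big(2+\frac{3m}\gamma\Big)\int\frac{\{(1-a)u_1+au_2\}^2}{(1-a)y_1+ay_2}\,dq .
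$$

**LEMMA 5.** *For $0<h\le1$ there are smooth positive densities $g^h$, and smooth functions $w^h_1,\dots,w^h_d$ that are constant outside a compact set, with the following properties.*

*(a) The ratio $(g^h)'/g^h$ is bounded, $\int x^2g^h<\infty$, and $\int w_l^hg^h=0$.*

*(b) Let $p_a^h=(1-a)g^h+aUg^h$, and let $\dot p_a^h$ have the components*
$$
(1-a)w_l^hg^h+aU\big(w_l^hg^h-(v_{t^l}g^h)'\big).
$$
*As $h\to0$, $g^h\to g$ in $L^1$, and $\dot p_a^h/\sqrt{p_a^h}\to\bar s\sqrt{p_a}$ in $L^2(dx\,dq)$.*

**LEMMA 6.** *For every $\delta>0$ there are laws $\bar P_\tau$ of a pair consisting of $Y$ and a binary variable, indexed by $\tau$ near $0$ in $\mathbb R^d$, with the following properties.*

*(a) The law $P_\tau$ of $Y$ lies in $\mathcal P$, is within $\delta$ of $P$ in total variation, and has parameter $\theta+H\tau$.*

*(b) The family $\bar P_\tau$ is differentiable in quadratic mean at $0$, and its information matrix $\mathcal I$ is within $\delta$ of the identity.*

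Any estimator based on $Y_1,\dots,Y_n$ is also an estimator in the experiment $\bar P_\tau^n$. We apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). In a family that is differentiable in quadratic mean with nonsingular information $\mathcal I$, it bounds the local maximal risk for estimating $\theta+H\tau$ from below, asymptotically, by $\int\ell\,dN(0,H\mathcal I^{-1}H^T)$. The bound holds for each fixed ball and all sufficiently small $\delta$ in Lemma 6. Letting that $\delta$ tend to zero gives $\int\ell\,dN(0,HH^T)$, as required. □

We now prove the four lemmas. We twice use the generalized dominated convergence theorem, in which the dominating functions may vary, provided that they converge almost everywhere and in $L^1$.

**Proof of Lemma 3.** We have
$$
t^TJ_\lambda t=\sup_{f\in\mathbb H}\{2\langle f,Dt\rangle-E\langle f,\xi\rangle^2-\lambda\|f\|^2\}.
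$$
Its limit as $\lambda\downarrow0$ is the same supremum without the last term. This is finite exactly when $\langle f,\xi\rangle\mapsto\langle f,Dt\rangle$ is a well defined bounded functional on a subspace of $L^2(P)$. By the Riesz theorem, the limit therefore equals
$$
\min\{Es^2:\ E(s\mid A)=0,\ E(s\xi)=Dt\}, \tag{5.4}
$$
with value $\infty$ if the set is empty. The minimizer is the representer in the closure of $\{\langle f,\xi\rangle\}$. It is conditionally centred, because $\xi$ is, and it is linear in $t$. We show that, for $t\ne0$, the constraints in (5.2) and (5.4) are equivalent.

Suppose that $E(s\mid A)=0$, and define
$$
\nu(dx)=\int b_1(a)\bar s(x,c)\,\Pi_a(dx)\,q(dc).
$$
This finite signed measure has total mass zero, and $\nu\ll G_1+G_2$. By the definition of $\xi$,
$$
E(s\xi)=\iint\bar sF\,d\Pi_a\,dq-\int R_\theta\,d\nu .
$$
Compare coordinates with those of $Dt$, and use the density of the spans of $\mathcal E$ and $\Phi$. We find that $E(s\xi)=Dt$ if and only if, for $q$-almost every $c$ and all $\varphi\in C_c^\infty$,
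$$
\int\varphi\,\bar s(\cdot,c)\,d\Pi_a=(1-a)\int\varphi\,d\nu+a\int\varphi\circ T\,d\nu+a\int(\varphi\circ T)'\,v_t\,dG. \tag{5.5}
$$

Assume (5.5), and take such a $c$ with $a>0$. Then the distributional derivative of the measure $v_tG$ is a finite signed measure, so $v_tG$ has a density. The function $v_t$ has at most one zero. By (A3), $G$ therefore has a density $g$.

It follows that $\nu$ has a density $u$. By (5.5) again, the derivative of $v_tg$ has an integrable density $r_t$. Thus $t$ is admissible, and (5.5) reads $\bar sp_a=\dot p_a$.

Conversely, let $s$ and $u$ be as in (5.2). The function $v_tg$ has limits at $\pm\infty$. They vanish because $g$ is integrable, so $\int r_t=0$. Integrating $\bar sp_a=\dot p_a$ over $x$ gives $E(s\mid A)=0$. Multiplying it by $b_1(a)$ and integrating over $c$ gives $\nu(dx)=u\,dx$, by (2.2). Hence (5.5) holds. □

**Proof of Lemma 4.** If $y_1=y_2=0$, the right side is infinite unless $u_1=u_2=0$. Otherwise, by symmetry and scaling, assume $1=y_1\ge y_2$. The denominator then lies between $1-a$ and $1$.

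Let $E_0$ be the integral on the right, and let $E_1,E_2$ be the two parts of the integral on the left. Then $E_0\ge\gamma u_1^2$ and $E_1\le mu_1^2$, so $E_1\le mE_0/\gamma$. Also $E_2\le2E_0+2E_1$. Adding the two bounds gives the claim. □

**Proof of Lemma 5.** The density $g^h$ will not depend on $l$. We therefore treat one basis vector, with associated $v,r,u$ and $\bar s$. Since $\iint\dot p_a^2/p_a<\infty$, Lemma 4 applied at each $x$ shows that
$$
M_a=(1-a)|u|+a|U(u-r)|+p_a\quad\text{satisfies}\quad\iint M_a^2/p_a\,dx\,dq<\infty. \tag{5.6}
$$

Let $\kappa_h$ be the Cauchy density with scale $h$, and let $\omega_h(x)=(1+h^2x^2)^{-1}$. Before normalization, take
$$
g^h=\omega_h\,(g*\kappa_h),\qquad u^h=\omega_h\,(u*\kappa_h),\qquad r^h=(vg^h)'.
$$
Because $v$ is affine, $v\,(g*\kappa_h)=(vg)*\kappa_h+v'\,g*(x\kappa_h)$. Hence
$$
r^h=\omega_h\,(r*\kappa_h)+e^h,\qquad e^h=v'\omega_h\,\{g*(x\kappa_h)'\}+v\omega_h'\,(g*\kappa_h).
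$$
The kernel $(x\kappa_h)'$ is the dilation by $h$ of a fixed function with integral zero, and $|(x\kappa_h)'|\le\kappa_h$. Also $|v\omega_h'|\le C\omega_h$, and $v\omega_h'\to0$ pointwise. Consequently $|e^h|\le Cg^h$, and $e^h\to0$ in $L^1$. Thus $g^h,u^h,r^h$ converge to $g,u,r$ in $L^1$.

For any integrable $f$,
$$
U\{\omega_h(f*\kappa_h)\}=(\omega_h\circ T^{-1})\{(Uf)*\kappa_{|\theta_2|h}\}.
$$
The two components are thus smoothed at different scales. But the ratios $\kappa_{|\theta_2|h}/\kappa_h$ and $(\omega_h\circ T^{-1})/\omega_h$ are bounded above and below, uniformly in $x$ and $h\le1$. Define $p_a^h$ and $\dot p_a^h$ from $g^h,u^h,r^h$. Then
$$
|\dot p_a^h|\le C\omega_h\,(M_a*\kappa_h),\qquad p_a^h\ge C^{-1}\omega_h\,(p_a*\kappa_h).
$$
The Cauchy–Schwarz inequality gives
$$
(\dot p_a^h)^2/p_a^h\le C\,(M_a^2/p_a)*\kappa_h. \tag{5.7}
$$

By (5.6), the right side converges in $L^1(dx\,dq)$ to $CM_a^2/p_a$. Every sequence $h\to0$ has a subsequence along which all these $L^1$ convergences also hold almost everywhere. Along it, $\dot p_a^h/\sqrt{p_a^h}\to\bar s\sqrt{p_a}$ almost everywhere. Where $p_a>0$ this is clear, and where $p_a=0$ it follows from (5.7). Generalized dominated convergence gives convergence in $L^2$.

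Now fix $h$. We have $|(g^h)'|\le(h+h^{-1})g^h$ and $\int x^2g^h\le h^{-2}$. Hence $\int(r^h)^2/g^h<\infty$, and so $\iint a^2(Ur^h)^2/p_a^h<\infty$. By (5.7) and Lemma 4,
$$
\iint\{(1-a)|u^h|+aU|u^h|\}^2/p_a^h<\infty .
$$
We may therefore multiply $u^h$ by a smooth cutoff with compact support, changing $u^h$ in $L^1$ and $\dot p_a^h/\sqrt{p_a^h}$ in $L^2$ by at most $h$.

Next subtract from $u^h$ the multiple of $g^h$ that makes its integral zero. The coefficient tends to $\int u=0$. Finally divide $g^h$ and $u^h$ by $\int g^h$, which tends to one. These changes preserve the limits, and $w^h=u^h/g^h$ has the required form. □

**Proof of Lemma 6.** Fix $0<\varepsilon<1/3$, and choose a bounded $s^\circ$ with $E|s-s^\circ|^2\le\varepsilon^2$. For given $h$, let $p_{a,\tau}$ be the mixture density with parameter $\theta+H\tau$ and shape $g^h(1+\tau^Tw^h)$.

For small $\tau$, this density is positive and continuously differentiable in $\tau$. At $\tau=0$ it equals $p_a^h$ and has derivative $\dot p_a^h$. Moreover,
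$$
|\partial_\tau\log p_{a,\tau}(x)|\le C_h(1+|x|), \tag{5.8}
$$
and its second moment is continuous in $\tau$, uniformly in $a$.

*Construction.* We keep the law of $A$ unchanged. Let
$$
\chi(Y)=\prod_{j\le N}1\{|X_j|\le1/h,\ \ p_{A_j}(X_j)\le(1+\varepsilon)p^h_{A_j}(X_j)\}.
$$
Since $g^h\to g$ in $L^1$, both $p^h_{A_j}(X_j)/p_{A_j}(X_j)$ and $\chi$ tend to one in $P$-probability as $h\to0$.

The first part of $\bar P_\tau$ is the measure
$$
(1-3\varepsilon)\,\chi\,(1+\tau^Ts^\circ)\,dP .
$$
Given $A$, its $j$th marginal has density
$$
p^\circ_\tau(x,c)=(1-3\varepsilon)\,p_a(x)\,E\{\chi(1+\tau^Ts^\circ)\mid X_j=x,A\},\qquad c=(j,A).
$$
This vanishes for $|x|>1/h$ and is at most $(1-2\varepsilon)(1+C|\tau|)p_a^h(x)$. As $\tau\to0$, $p_{a,\tau}/p_a^h\to1$ uniformly for $|x|\le1/h$ and $a\in[0,1]$. So for small $\tau$ the remainder $\rho_\tau(x,c)=p_{a,\tau}(x)-p_\tau^\circ(x,c)$ satisfies
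$$
\varepsilon\,p_{a,\tau}\le\rho_\tau\le p_{a,\tau}. \tag{5.9}
$$
Its integral $\beta_\tau(A)\ge\varepsilon$ is the mass missing from the first part. It is the same for every $j$, and it is affine in $\tau$.

Let the second part of $\bar P_\tau$ have, given $A$, the Lebesgue density
$$
\beta_\tau^{1-N}\prod_{j\le N}\rho_\tau(x_j,C_j).
$$
The binary variable records which part produced the observation. The two parts add up to a probability measure $P_\tau$ whose conditional marginals are exactly $p_{A_j,\tau}$. Thus (2.1) holds with parameter $\theta+H\tau$.

The total variation distance between $P_0$ and $P$ is at most $3\varepsilon+P(\chi=0)$. Condition (A1) is unchanged. Condition (A2) holds for small $h$ and $\tau$, since the symmetric laws form a weakly closed set.

*Differentiability.* By van der Vaart (1998, Lemma 7.6), it suffices that the root density be continuously differentiable in $\tau$ at each point and that the information matrix be continuous. For the first part, dominated by $P$, both facts are immediate.

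On the second part, the density is positive and continuously differentiable in $\tau$. By (5.8) and (5.9), its score is bounded by $C(1+\sum_j|x_j|)$, with $C$ depending on $h$ and $\varepsilon$. The density is at most $\varepsilon^{-m}\prod_jp_{A_j,\tau}(x_j)$. Continuity of the second moments and generalized dominated convergence then give continuity of the information. In particular $P_\tau\to P_0$ in total variation.

*Information.* At $\tau=0$,
$$
\mathcal I=(1-3\varepsilon)E(\chi s^\circ s^{\circ T})+\mathcal I_2 ,
$$
where $\mathcal I_2$ is the contribution of the second part. There the score is
$$
\frac{\dot\beta}{\beta}+\sum_j\Big(\frac{\dot\rho}{\rho}(x_j,C_j)-\frac{\dot\beta}\beta\Big).
$$
Under the normalized product law, the terms of the sum are independent and centred. Hence
$$
\operatorname{tr}\mathcal I_2=\iint\frac{|\dot\rho|^2}{\rho}\,dx\,dq-E\Big\{(N-1)\frac{|\dot\beta|^2}{\beta}\Big\}\le\frac1\varepsilon\iint\frac{|\dot\rho|^2}{p_a^h}\,dx\,dq. \tag{5.10}
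$$
Now
$$
\frac{\dot\rho}{\sqrt{p_a^h}}=\frac{\dot p_a^h}{\sqrt{p_a^h}}-(1-3\varepsilon)\sqrt{p_a}\;E\Big\{\chi\,\Big(\frac{p_a}{p_a^h}(X_j)\Big)^{1/2}s^\circ\ \Big|\ X_j=x,A\Big\}.
$$
The factor multiplying $s^\circ$ is bounded by $(1+\varepsilon)^{1/2}$ and tends to one in probability. By Lemma 5, the whole expression converges in $L^2(dx\,dq)$, as $h\to0$, to
$$
\sqrt{p_a}\;E\{s-(1-3\varepsilon)s^\circ\mid X_j=x,A\}.
$$
Since $E|s|^2=d\le2$, the $L^2(P)$ norm of $s-(1-3\varepsilon)s^\circ$ is at most $9\varepsilon$. By (5.10), $\limsup_{h\to0}\operatorname{tr}\mathcal I_2\le81m\varepsilon$.

Choosing first $\varepsilon$, then $h$, and then the neighbourhood of $\tau=0$ small enough proves the lemma. □

For independent observations the information takes a more explicit form. Let $m=1$, so that $q$ is the law of $A$. When $G$ has a density, define
$$
\frac1{m_1(z)}=\int\frac{(1-a)^2}{p_a(z)}\,dq,\qquad \frac1{m_2(z)}=\int\frac{a^2}{|\theta_2|\,p_a(Tz)}\,dq .
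$$

**THEOREM 4.** *Let $m=1$, let $P\in\mathcal P$ satisfy (A3), and let $t$ be admissible. Then*
$$
I(t)=\inf_{u\in L^1}\iint\frac{\{(1-a)u+aU(u-r_t)\}^2}{(1-a)g+aUg}\,dx\,dq, \tag{5.11}
$$
*and*
$$
\frac1{2+3/\gamma}\int\frac{r_t^2}{m_1+m_2}\le I(t)\le2\int\frac{r_t^2}{m_1+m_2}. \tag{5.12}
$$
*If $g$ is positive and absolutely continuous, with $\int(1+z^2)(g')^2/g<\infty$, then (5.11) may be restricted to $u=wg$ with $w$ bounded and $\int wg=0$.*

In the last case, $I(t)$ is the squared distance from the score for $\theta$ to the space of scores for $g$. This is the usual efficient information (Bickel, Klaassen, Ritov and Wellner, 1993), so $\hat\theta$ is then also efficient in the sense of the convolution theorem.

**Proof of Theorem 4.** For $m=1$ we have $s=\bar s$, so (5.2) is (5.11) with the constraint $\int u=0$. Replacing $u$ by $u-(\int u)g$ centres $s$ and cannot increase its norm. The constraint can therefore be dropped.

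By Lemma 4 and a change of variable, the double integral in (5.11) lies between $(2+3/\gamma)^{-1}$ and $2$ times
$$
\int\Big\{\frac{u^2}{m_1}+\frac{(u-r_t)^2}{m_2}\Big\}\,dz .
$$
The pointwise minimizer $u=r_tm_1/(m_1+m_2)$ is integrable, and this gives (5.12).

Under the last hypothesis, $\int r_t^2/g<\infty$. If $u$ gives a finite value in (5.11), Lemma 4 shows that $\iint\{(1-a)|u|+aU|u|\}^2/p_a<\infty$. By dominated convergence, the truncations $u1\{|u|\le kg\}$ give the same value in the limit $k\to\infty$. They can be centred as above. □

By (5.3), the range of $V$ is $\{I<\infty\}$, so (5.12) determines that range. We record three consequences, all for $m=1$ and admissible $t$.

*Known genotypes.* Suppose that $P(A=0)=\alpha_0>0$ and $P(A=1)=\alpha_1>0$, as in SG. Keeping only these two terms in (5.11) gives
$$
I(t)\ge\frac{\alpha_0\alpha_1}{\alpha_0+\alpha_1}\int\frac{r_t^2}{g}.
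$$
The right side is the two-sample information in the observations that SG retain. Here $m_1$ and $m_2$ are comparable to $g$, so $I(t)$ is finite exactly when $\int r_t^2/g$ is.

*No effect.* At $\theta=(0,1)$, the minimizer in (5.11) is $u=(EA)r_t$, and
$$
I(t)=\operatorname{Var}(A)\int r_t^2/g .
$$

*Genotypes never certain.* If $A$ is bounded away from $0$ and $1$, then $m_1+m_2$ is comparable to $U^{-1}g+g+Ug$. One component can then hide an irregularity of the other.

For example, let $g(z)\propto\{z(1-z)\}^\alpha$ on $[0,1]$ with $\alpha>0$, and let $\theta=(\theta_1,1)$ with $0<\theta_1<1$. The function $U^{-1}g+g+Ug$ is bounded above and away from zero on $[0,1]$. Hence $V$ is nonsingular if $\alpha>1/2$, and $V=0$ otherwise. With a positive fraction of each genotype known, the threshold is $\alpha=1$ instead.

For $1/2<\alpha\le1$ and genotypes never certain, the bound is thus nonsingular. Yet the score for $\theta$ is not square integrable in any direction that moves the right endpoint of $G_2$.

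## 6 Testing hypotheses

Let $M$ be a $k\times2$ matrix of rank $k$, and consider $H_0:M(\theta-\theta^*)=0$. The absence of an effect of the locus corresponds to $M=\mathrm{Id}$ and $\theta^*=(0,1)$. We reject $H_0$ when
$$
W_n=n(\hat\theta-\theta^*)^TM^T(M\hat VM^T)^{-1}M(\hat\theta-\theta^*)
$$
exceeds the upper $\alpha$ quantile of $\chi^2_k$. The test remains valid when $V$ is singular, and (A3) is not needed.

**THEOREM 5.** *Assume (2.4). On any weakly compact subset of $\mathcal P$ on which $H_0$ holds, the supremum of the rejection probability has upper limit at most $\alpha$. If $P\in\mathcal P$ satisfies $H_0$ and $MVM^T$ is nonsingular, then $W_n\xrightarrow{D}\chi_k^2$. If $P\in\mathcal P$ violates $H_0$, then $W_n\xrightarrow{P}\infty$.*

**Proof of Theorem 5.** For the first assertion it suffices to consider $P_n\to P$ with each $P_n$ satisfying $H_0$. Put $\Sigma_n=MV_{\lambda_n}M^T$. Since $J_\lambda\le\lambda^{-1}D^*D$, the eigenvalues of $\Sigma_n$ are at least a constant times $\lambda_n$. By (4.1) and (2.4), $\Sigma_n^{-1/2}M\hat VM^T\Sigma_n^{-1/2}$ tends to the identity in probability. By (4.2),
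$$
n^{1/2}\Sigma_n^{-1/2}M(\hat\theta-\theta^*)=n^{-1/2}\sum_i\Sigma_n^{-1/2}MB_{\lambda_n}\xi(Y_i)+o_P(1).
$$
The summands are centred, are bounded by $O(\lambda_n^{-3/2})=o(n^{1/2})$, and have covariance at most the identity.

Every limit law of $W_n$ is therefore that of $\sum_{l\le k}w_lZ_l^2$, with $0\le w_l\le1$ and independent standard normal $Z_l$. Such a variable is stochastically smaller than $\chi_k^2$. The other two assertions follow from Theorem 2(i). □

## 7 Discussion

For families of bounded size and continuous shapes satisfying (A1) and (A2), Theorems 2 and 3 settle the estimation of $\theta$ at the scale $n^{-1/2}$. The estimator uses every animal. It extracts the information in the dependence between sibs without a model for that dependence. By (5.3), its limiting covariance does not depend on the choice of test functions.

The lower bound has two restrictions. It is proved for shapes without atoms, whereas Theorems 1, 2 and 5 allow atoms. It also concerns neighbourhoods whose radius tends to zero after $n\to\infty$. We have identified it with the classical bound, based on submodels through $P$ itself, only under the last hypothesis of Theorem 4.

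In a direction where $V$ vanishes, we obtain an error $o_P(n^{-1/2})$ but not its exact order. For one-sample location problems, such faster rates are studied by Compton and Valiant (2025) and Wang and Gao (2026). The example in Section 5 suggests that here they will also depend on the law of the proportions near $0$ and $1$.

The proof of Lemma 4 uses that there are two components, so a lower bound for more components would need a further argument. We have not treated the test of shape invariance considered by SG. Finally, we give no rate for the convergence of $V_\lambda$ to $V$, and the practical choice of $\lambda_n$ and of the test functions requires a numerical study.

## REFERENCES

Beran R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* **2**, 63–74.

Bickel P.J., Klaassen C.A.J., Ritov Y. and Wellner J.A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.

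Bickel P.J., Ritov Y. and Wellner J.A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.* **19**, 1316–1346.

Billingsley P. (1995). *Probability and Measure*, 3rd ed. Wiley.

Carrasco M. and Florens J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* **16**, 797–834.

Chamberlain G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34**, 305–334.

Compton S. and Valiant G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Fine J.P., Zou F. and Yandell B.S. (2004). Nonparametric estimation of the effects of quantitative trait loci. *Biostatistics* **5**, 501–513.

Huber P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

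Liu G., Li P., Liu Y. and Pu X. (2020). Hypothesis testing for quantitative trait locus effects in both location and scale in genetic backcross studies. *Scand. J. Statist.* **47**; arXiv:2507.14253.

Ma Y. and Wang Y. (2012). Efficient distribution estimation for data with unobserved sub-population identifiers. *Electron. J. Statist.* **6**, 710–737.

Maiboroda R. and Sugakova O. (2012). Statistics of mixtures with varying concentrations with application to DNA microarray data analysis. *J. Nonparametr. Statist.* **24**, 201–215.

Maiboroda R., Sugakova O. and Doronin A. (2013). Generalized estimating equations for mixtures with varying concentrations. *Canad. J. Statist.* **41**, 217–236.

Park B.U. (1990). Efficient estimation in the two-sample semiparametric location-scale models. *Probab. Theory Related Fields* **86**, 21–39.

Peng H. and Schick A. (2005). Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown marginals: the least-squares approach. *J. Multivariate Anal.* **95**, 385–409.

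Potgieter C.J. and Lombard F. (2012). Nonparametric estimation of location and scale parameters. *Comput. Statist. Data Anal.* **56**, 4327–4337.

Saha R., Das P. and Laha N. (2023). Revisiting the two-sample location shift model with a log-concavity assumption. arXiv:2311.18277.

San Cristobal-Gaudy M. and Gijbels I. A semiparametric mixture model with application in genetics. Manuscript, Institut de Statistique, Université Catholique de Louvain.

Stein C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 187–195.

Stone C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267–284.

van der Vaart A.W. (1998). *Asymptotic Statistics.* Cambridge University Press.

van der Vaart A.W. and Wellner J.A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Wang Q. and Gao C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

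Weiss L. and Wolfowitz J. (1970). Asymptotically efficient non-parametric estimators of location and scale parameters. *Z. Wahrsch. Verw. Gebiete* **16**, 134–150.

Zou F., Fine J.P. and Yandell B.S. (2002). On empirical likelihood for a semiparametric mixture model. *Biometrika* **89**, 61–75.

Zou F., Yandell B.S. and Fine J.P. (2003). Rank-based statistical methodologies for quantitative trait locus mapping. *Genetics* **165**, 1599–1605.
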